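\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}

\title{A short proof of the infinitesimal moment formulas for Markov counting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Bret\'o and Ionides identifies the infinitesimal mean and variance of a count in a time homogeneous, stable and conservative Markov counting system with the first two moments of its jump rates.
It assumes, respectively, a first and a second moment for the product of the largest jump and the largest rate seen in a short time window.
Under these assumptions, over-dispersion occurs exactly at the states from which simultaneous events are possible.
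We give a short, elementary proof under the same assumptions.
A count of the long holding times shows that the increments have finite moments, and a two-sided bound around the first jump then gives the limit.
\end{abstract}

\begin{keyword}
Markov counting process; infinitesimal moments; over-dispersion; simultaneous events; holding times
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Compartment models and queuing networks describe a population by counting the moves that its members make between finitely many conditions.
When such a model is a Markov chain it is specified by jump rates, whereas its agreement with data is often judged by means and variances.
It is therefore useful to be able to read the short-time mean and variance of a count directly from the rates.

A counting process is \emph{simple} when almost surely all of its jumps have size one, and \emph{compound} otherwise.
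It is \emph{infinitesimally equi-dispersed} at a state when the mean and variance of its increment from that state agree to first order in time, and \emph{infinitesimally over-dispersed} when the variance is the larger.
Bret\'o and Ionides \cite[Theorem~12]{BI} expressed both first-order terms through the jump rates, for time homogeneous, stable and conservative systems satisfying the moment conditions P3 and P4 recalled below.
They deduced that equi-dispersion corresponds to simple counts and over-dispersion to compound ones \cite[Corollary~13]{BI}.
(We use the numbering of the March 2010 arXiv version.)

The argument in \cite{BI} splits an increment according to whether the system jumps exactly once.
A lemma computes the probability of that event from the joint density of two holding times, and the remainder is compared with a compound Poisson process whose rate and jump size are random.
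Bret\'o continued the study of multivariate dispersion in \cite{B12}, and used the same split and comparison for covariances in \cite{B13}.
Ning and Ionides \cite{NI} construct over-dispersed, time inhomogeneous models on graphs.
Small-time moments have also been studied for L\'evy processes by Figueroa-L\'opez \cite{FL} and for Feller processes by K\"uhn and Schilling \cite{KS}.
We are not aware of an earlier proof under P3 and P4 that takes a different route from \cite{BI}.

The goal of this paper is a simpler proof under exactly those conditions.
It needs no auxiliary Poisson process, no probability of exactly one jump and no remainder estimate, and it treats all moments of order $r\ge1$ at once.
There are two steps.
First, each jump is followed by a longer than average holding time with probability $1/e$, and few such holding times fit in a bounded interval; this shows that the increment has a finite moment.
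Second, the increment lies between two quantities that factor at the first jump time; this gives the limit.
The tools are classical.
Separating off the first holding time underlies Kolmogorov's backward equation \cite{Norris}, and has recently been used for a different problem in \cite{MG}.
The computation that ends the first step is the standard one behind Wald's identity and the inequality of Burkholder, Davis and Gundy \cite{BDG} and Garsia \cite{Garsia} for sums of conditional expectations.
We write it out in full, so the only fact about Markov chains that we quote is their description by a jump chain and holding times.

In Section~\ref{sec:systems} we prove the moment formulas and the characterization of dispersion, using one lemma which is proved in \ref{app:lemma}.
In Section~\ref{sec:univariate} we recover the equi-dispersion theorems of \cite{BI} for univariate and mixed processes.
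Section~\ref{sec:disc} discusses the role of the moment conditions.

\section{Dispersion of Markov counting systems}\label{sec:systems}

Take finitely many compartments, and let $N_{ij}(t)$ be the number of moves from $i$ to $j\ne i$ by time $t$.
These counts are finite, non-decreasing and right-continuous, and they determine the state $\bm X(t)$ through
\[
X_c(t)=X_c(0)+\sum_{i\ne c}N_{ic}(t)-\sum_{j\ne c}N_{cj}(t).
\]
In a time homogeneous \emph{Markov counting system} (MCS), the state and the counts together form a Markov chain in which, while the state is $\bm x$, the vector of counts increases by $\bm\ell\ne\bm0$ at a rate $q(\bm x,\bm\ell)$.
The system is \emph{stable} and \emph{conservative} if the rate $\lambda(\bm x)$ at which it jumps from any $\bm x$ is finite and equals $\sum_{\bm\ell}q(\bm x,\bm\ell)$.
For $k\ge1$, the rate at which $N_{ij}$ jumps by $k$ is
\[
q_{ij}(\bm x,k)\equiv\sum_{\bm\ell:\,\ell_{ij}=k}q(\bm x,\bm\ell).
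\]
In \cite[Section~4]{BI} only one count may change at a time, a restriction that we do not need.

Fix a state $\bm x$ and a pair $i\ne j$.
By homogeneity we may start the system at $\bm x$ at time zero.
Write $N(h)$ for the increment of $N_{ij}$ over $(0,h]$.
Its \emph{infinitesimal mean} and \emph{infinitesimal variance} are
\[
\mu\equiv\lim_{h\downarrow0}h^{-1}E[N(h)],\qquad
\sigma^2\equiv\lim_{h\downarrow0}h^{-1}V[N(h)].
\]
Equi-dispersion at $\bm x$ means $\sigma^2=\mu$, and over-dispersion means $\sigma^2>\mu$.
When $\mu>0$, these say that the dispersion index $\sigma^2/\mu$ of \cite{BI} equals or exceeds one.

Let $T_0=0$, and let $T_1,T_2,\dots$ be the successive jump times of the whole system.
Let $\bm Y_n=\bm X(T_n)$, and let $K_n\ge0$ be the amount added to $N_{ij}$ at $T_n$.
Finiteness of the counts forces $T_n\to\infty$.
By the standard description of a stable, conservative chain (\cite[Section~2.6]{Norris}, \cite[Chapter~8]{Bremaud}), we may take
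\begin{equation}\label{eqn:construction}
T_{n+1}=T_n+\frac{\xi_n}{\lambda(\bm Y_n)},\qquad
N(h)=\sum_{n\ge1}K_n\Ind{T_n\le h},
\end{equation}
where $\xi_0,\xi_1,\dots$ are independent exponential variables of mean one, independent of the jump chain $(\bm Y_n,K_n)_{n\ge1}$.
If $\lambda(\bm x)>0$, then $P(K_1=k)=q_{ij}(\bm x,k)/\lambda(\bm x)$ for $k\ge1$.
If a state of rate zero is reached, the jump chain stays there, and all later $T_n$ are infinite and all later $K_n$ are zero.

The moment conditions involve the largest rate and the largest jump along the path,
\[
\Lambda_h\equiv\sup_{0\le s\le h}\lambda\big(\bm X(s)\big),\qquad
Z_h\equiv\sup_{n\ge1}K_n\Ind{T_n\le h}.
\]
We keep the labels that they have in \cite{BI}, and require them only for the chosen $\bm x$, $i$ and $j$.
\begin{itemize}
\item[\bf P3.] $E[Z_{\bar h}\Lambda_{\bar h}]<\infty$ for some $\bar h>0$.
\item[\bf P4.] $V[Z_{\bar h}\Lambda_{\bar h}]<\infty$ for some $\bar h>0$.
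\end{itemize}
Thus P4 says that $Z_{\bar h}\Lambda_{\bar h}$ has a finite second moment, and it implies P3.

\begin{theorem}[infinitesimal moments from jump rates]\label{thm:moments}
Consider a time homogeneous, stable and conservative MCS.
If $r\ge1$ and $E[(Z_{\bar h}\Lambda_{\bar h})^r]<\infty$ for some $\bar h>0$, then
\begin{equation}\label{eqn:limit}
\lim_{h\downarrow0}h^{-1}E[N(h)^r]=\sum_{k\ge1}k^r q_{ij}(\bm x,k)<\infty.
\end{equation}
In particular, $\mu=\sum_k k\,q_{ij}(\bm x,k)$ under P3, and $\sigma^2=\sum_k k^2q_{ij}(\bm x,k)$ under P4.
\end{theorem}

\begin{proof}
If $\lambda(\bm x)=0$, the system never jumps and all these quantities vanish.
Otherwise $\Lambda_{\bar h}\ge\lambda(\bm x)>0$, so $Z_{\bar h}(1+\bar h\Lambda_{\bar h})$ is at most a constant times $Z_{\bar h}\Lambda_{\bar h}$.
Lemma~\ref{lem:bound} in \ref{app:lemma} then gives
\begin{equation}\label{eqn:finite}
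E[N(\bar h)^r]\le(er)^r\,E\big[Z_{\bar h}^r(1+\bar h\Lambda_{\bar h})^r\big]<\infty.
\end{equation}

Let $G(h)\equiv N(T_1+h)=\sum_{n\ge1}K_n\Ind{T_n-T_1\le h}$.
By \eqref{eqn:construction}, the process $G$ does not involve $\xi_0$, so it is independent of $T_1=\xi_0/\lambda(\bm x)$.
Also $G(0)=K_1$.
Since $N$ is non-decreasing and vanishes before $T_1$,
\[
\Ind{T_1\le h}\,K_1\;\le\;N(h)\;\le\;\Ind{T_1\le h}\,G(h)\;\le\;N(2h).
\]
Taking $r$th moments, with $p_h\equiv P(T_1\le h)=1-e^{-\lambda(\bm x)h}$, we obtain
\begin{equation}\label{eqn:sandwich}
p_h\,E[K_1^r]\;\le\;E[N(h)^r]\;\le\;p_h\,E[G(h)^r]\;\le\;E[N(2h)^r].
\end{equation}
The last inequality and \eqref{eqn:finite} show that $E[G(\bar h/2)^r]<\infty$.
Now $G$ is non-decreasing and $G(h)=K_1$ for $h<T_2-T_1$, so dominated convergence gives $E[G(h)^r]\to E[K_1^r]<\infty$ as $h\downarrow0$.
Since $p_h/h\to\lambda(\bm x)$, the first two inequalities in \eqref{eqn:sandwich} give $h^{-1}E[N(h)^r]\to\lambda(\bm x)E[K_1^r]$, which is \eqref{eqn:limit}.

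Under P3, take $r=1$.
Under P4, take both $r=1$ and $r=2$, and note that $V[N(h)]=E[N(h)^2]-O(h^2)$.
\end{proof}

The characterization of dispersion follows by subtracting the two formulas.

\begin{corollary}[simple and compound counts]\label{cor:dispersion}
Consider a time homogeneous, stable and conservative MCS.
If P4 holds at $\bm x$, then $N_{ij}$ is equi-dispersed at $\bm x$ when $q_{ij}(\bm x,k)=0$ for all $k\ge2$, and is over-dispersed at $\bm x$ otherwise.
If P4 holds at every state that the system can visit, then $N_{ij}$ is simple if and only if it is equi-dispersed at all of these states, and compound if and only if it is over-dispersed at one or more of them.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:moments} gives $\sigma^2-\mu=\sum_{k\ge2}k(k-1)\,q_{ij}(\bm x,k)$, which proves the first statement.
For the second, there are only countably many states and jumps.
Hence $N_{ij}$ has a jump of size $k$ with positive probability exactly when $q_{ij}(\bm x,k)>0$ for some $\bm x$ that is visited with positive probability.
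\end{proof}

A compound count need not be over-dispersed at every state.
For instance, the binomial gamma process of \cite[Proposition~9]{BI} is equi-dispersed when one individual is left.

\section{Univariate Markov counting processes}\label{sec:univariate}

A \emph{Markov counting process} (MCP) is the case of two compartments with moves in one direction only, the state being $(-n,n)$ when the count is $n$.
We write $\lambda(n)$ for its rate.
For simple processes, the conditions of \cite{BI} concern the rate alone.
\begin{itemize}
\item[\bf P1.] $E[\Lambda_{\bar h}]<\infty$ for some $\bar h>0$.
\item[\bf P2.] $V[\Lambda_{\bar h}]<\infty$ for some $\bar h>0$.
\end{itemize}
The next statement is \cite[Theorem~1]{BI}.

\begin{corollary}[equi-dispersion of simple MCPs]\label{cor:simple}
For a simple, time homogeneous, stable and conservative MCP started at $n$, P1 implies $\mu=\lambda(n)$, and P2 implies $\sigma^2=\mu=\lambda(n)$.
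\end{corollary}

\begin{proof}
Here $Z_{\bar h}\le1$, so P1 implies P3 and P2 implies P4.
The sum in \eqref{eqn:limit} has the single term $\lambda(n)$.
\end{proof}

\subsection{Mixed Markov counting processes}

Suppose now that a counting process is an MCP only conditionally on a random variable $M$, with rate $\lambda(n,M)$.
Condition throughout on the count being $n$ at time $t$, and define $N(h)$, $Z_h$ and $\Lambda_h$ from the window starting at $t$, using the rate $\lambda(\cdot,M)$.
We then recover \cite[Theorem~5]{BI}.

\begin{corollary}[equi-dispersion of simple mixed MCPs]\label{cor:mixed}
Suppose that, given $M$, the process is a simple, time homogeneous, stable and conservative MCP.
Then P1 implies $\mu=E[\lambda(n,M)]$, and P2 implies $\sigma^2=\mu=E[\lambda(n,M)]$.
\end{corollary}

\begin{proof}
Let $r\in\{1,2\}$ and $E[\Lambda_{\bar h}^r]<\infty$.
Almost surely $E[\Lambda_{\bar h}^r\,|\,M]<\infty$, so $h^{-1}E[N(h)^r\,|\,M]\to\lambda(n,M)$ by Theorem~\ref{thm:moments}.
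The variable $Z_h$ is an indicator with $E[Z_h\,|\,M]\le h\lambda(n,M)$.
For $h\le\min\{1,\bar h\}$ we have $Z_h(1+h\Lambda_h)\le Z_h+h\Lambda_{\bar h}$, so Lemma~\ref{lem:bound} gives
\[
h^{-1}E[N(h)^r\,|\,M]\le2(er)^r\Big(\lambda(n,M)+E[\Lambda_{\bar h}^r\,|\,M]\Big).
\]
The right side is integrable because $\lambda(n,M)\le\Lambda_{\bar h}$.
Dominated convergence gives $h^{-1}E[N(h)^r]\to E[\lambda(n,M)]$, and the squared mean is again $O(h^2)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:moments} uses P3 and P4 only to obtain \eqref{eqn:finite}.
Thus \eqref{eqn:limit} holds for a time homogeneous, stable and conservative MCS as soon as $E[N(h)^r]$ is finite for one $h>0$.
That condition is also necessary for the limit to be finite.

Some argument is needed to pass from P3 and P4 to \eqref{eqn:finite}, because $Z_{\bar h}$ and $\Lambda_{\bar h}$ depend on the path that they are meant to control.
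For example, one might start from the compensator identity $E[N(h)]=E\int_0^h\sum_k k\,q_{ij}(\bm X(s),k)\,ds$.
Its integrand is not bounded by $Z_{\bar h}\Lambda_{\bar h}$, which vanishes on paths with no jump.
The same dependence affects the comparison in the proof of \cite[Theorem~12]{BI}, where $N(h)$ is said to be stochastically smaller than a conditionally compound Poisson variable of mean $hE[Z_{\bar h}\Lambda_{\bar h}]$.
For a Poisson process of rate one this mean is $h(1-e^{-\bar h})$, which is less than $E[N(h)]=h$, so the ordering cannot hold literally.
Lemma~\ref{lem:bound} avoids the difficulty by using the two suprema only in an inequality that holds path by path, and the theorem stands with its original hypotheses.

\appendix

\section{The moment bound used in Theorem~\ref{thm:moments}}\label{app:lemma}

We use the notation of \eqref{eqn:construction}, and write $\|U\|_r=E[U^r]^{1/r}$ for $U\ge0$.

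\begin{lemma}[moment bound from long holding times]\label{lem:bound}
Consider a time homogeneous, stable and conservative MCS.
Let $h>0$, $r\ge1$ and $W\equiv Z_h(1+h\Lambda_h)$.
Then $\|N(h)\|_r\le er\,\|W\|_r$.
\end{lemma}

\begin{proof}
We may assume that $\lambda(\bm x)>0$ and $\|W\|_r<\infty$.
For $n\ge1$ put
\[
a_n=K_n\Ind{T_n\le h},\qquad A_n=a_1+\dots+a_n,\qquad B_n=\Ind{\xi_n>1},
\]
and let $A_0=0$.
If $T_n\le h$ and $B_n=1$, then $T_{n+1}-T_n>1/\Lambda_h$.
Such times $T_n$ are therefore more than $1/\Lambda_h$ apart, and at most $1+h\Lambda_h$ of them lie in $[0,h]$.
Since $a_n\le Z_h$,
\begin{equation}\label{eqn:packing}
\sum_{n\ge1}a_nB_n\le W.
\end{equation}

The variables $a_1,\dots,a_n$ depend only on the jump chain and on $\xi_0,\dots,\xi_{n-1}$.
They are therefore independent of $B_n$, which has mean $1/e$.
By convexity, $A_n^r-A_{n-1}^r\le rA_n^{r-1}a_n$, where zeroth powers are read as one.
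Summing over $n\le m$, and then using independence, \eqref{eqn:packing} and H\"older's inequality in turn,
\[
\|A_m\|_r^r
\le r\sum_{n=1}^mE\big[A_n^{r-1}a_n\big]
=er\sum_{n=1}^mE\big[A_n^{r-1}a_nB_n\big]
\le er\,E\big[A_m^{r-1}W\big]
\le er\,\|A_m\|_r^{r-1}\|W\|_r.
\]
As $A_m\le mW$, the norm $\|A_m\|_r$ is finite, and it follows that $\|A_m\|_r\le er\,\|W\|_r$.
Finally $A_m\uparrow N(h)$, and monotone convergence completes the proof.
\end{proof}

\end{document}
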